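# Generic Softmax Routers Make Minimax Rates in Contaminated Mixture of Experts Independent of the Number of Prompts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax-contaminated mixture of experts (MoE) combines a frozen pre-trained model with trainable prompts. Its minimax theory has so far treated one prompt whose weight stays away from zero. We allow any number $k$ of prompts, Gaussian or not, which may vanish, merge with each other, or merge with the pre-trained model. Under input-free gating, this forces the rate $n^{-1/(4k)}$ or slower. We prove that under softmax gating the exponent does not depend on $k$, provided the unknown gating slopes stay away from finitely many linear relations. The minimax Wasserstein rate is exactly $n^{-1/2}$ when the pre-trained model is distinguishable from the prompts. When it belongs to the prompt family, the rate is exactly $n^{-1/3}$ for regular one-parameter families and for bias-free Gaussian prompts. It is exactly $n^{-2/7}$ for Gaussian prompts with an output bias and unknown variances. The last two rates also hold for the ordinary softmax MoE, in which no expert is frozen. The proof reduces $k$ prompts to one through the additive structure of the slopes.

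## 1 Introduction

A mixture of experts [2] lets a router assign input-dependent probabilities to several sub-models. Freezing one sub-model and training the others gives the *contaminated MoE*, a statistical model of parameter-efficient fine-tuning [3, 4]. Yan et al. [1] studied it with a softmax router and one Gaussian prompt. They concluded that softmax gating needs fewer samples than input-free gating, and that overlap with the pre-trained model slows estimation. They left open the cases of several prompts and of non-Gaussian prompts. Their compactness assumption also keeps the prompt weight away from zero, whereas the input-free rates they compare against allow it to vanish.

Mixture theory suggests that lifting these restrictions should be costly. A mixture of $K$ components that may merge has minimax rate $n^{-1/(4K-2)}$ [6, 7], so its sample complexity is exponential in $K$. We show that almost every softmax router removes this dependence from the exponent. Our contributions are as follows.

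*(i) A condition on the router.* In Section 2, we require the sums of four gating slopes to be distinct, modulo the directions in which the experts are not polynomial. We assume no separation between experts and no lower bound on the weights. The number $k$ is only an upper bound on the number of prompts.

*(ii) In the distinguishable setting,* we show in Section 3.1 that the minimax rate is $n^{-1/2}$ for every $k$.

*(iii) In the non-distinguishable setting,* we show in Section 3.2 that it is $n^{-1/3}$ or $n^{-2/7}$ for every $k$. The rate improves to $n^{-1/2}$ when the nonzero true weights are bounded below, however much the experts overlap.

The upper and lower bounds match up to constants, and the maximum likelihood estimator (MLE) attains them up to a logarithm. Table 1 summarizes the results. All proofs are in the appendices.

**Table 1.** Minimax rates with $k$ prompts for the loss (2).

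| Setting | Input-free gating (lower bound) | Generic softmax gating (exact) |
|---|---|---|
| Distinguishable | $n^{-1/(4k-2)}$ | $n^{-1/2}$ |
| Non-distinguishable, one-parameter family | $n^{-1/(4k)}$ | $n^{-1/3}$ |
| Non-distinguishable, Gaussian, bias-free | $n^{-1/(4k)}$ | $n^{-1/3}$ |
| Non-distinguishable, Gaussian, output bias | $n^{-1/(4k)}$ | $n^{-2/7}$ |

**Notation.** We write $a\lesssim b$ or $a=O(b)$ when $|a|\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. Constants may depend on the model and its parameter space, including $k$ and $d$. They do not depend on $n$ or on the parameter values. The norm of $L^2(dy)$ is $\|\cdot\|_y$, and $\mathcal H=L^2(P_X\otimes dy)$.

## 2 Preliminaries

### 2.1 Problem Setup

**Problem setting.** We observe $n$ i.i.d. pairs $(X_i,Y_i)$. The input law $P_X$ is known, absolutely continuous, and supported on a bounded set $\mathcal X\subset\mathbb R^d$. With respect to Lebesgue or counting measure $dy$, the response has conditional density

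$$
p_G(y|x)=\pi_0(x)f_0(y|x)+\sum_{j=1}^k\pi_j(x)\,f\big(y\,|\,\vartheta(x,\theta_j)\big),
\qquad
\pi_j(x)=\frac{\lambda_je^{\beta_j^\top x}}{Z(x)}. \tag{1}
$$

Here $Z(x)=\sum_{j=0}^k\lambda_je^{\beta_j^\top x}$, with $\lambda_0=1$ and $\beta_0=0$. The pre-trained density $f_0$ is known and bounded. The unknown parameter is $G=(\lambda_j,\beta_j,\theta_j)_{j=1}^k$. In [1], $k=1$ and $\lambda_1=\exp(\tau)$.

**Prompt families.** We consider two kinds of prompts.

- *Gaussian prompts* have $\theta=(\eta,\nu)$ and $\vartheta(x,\theta)=(h(x,\eta),\nu)$, the mean and the variance.
- *One-parameter prompts* have $\theta=\eta$ and $\vartheta(x,\theta)=h(x,\eta)\in\mathbb R$.

Write $\mu$ for the first coordinate of $\vartheta$. We assume the following.

- **(F1)** The density $f(y|\vartheta)$ is positive, smooth in $\vartheta$, and bounded when $\vartheta$ ranges over a compact set. The map $\vartheta\mapsto f(\cdot|\vartheta)\in L^2(dy)$ is real-analytic.
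- **(F2)** The functions $\partial_\mu^l f(\cdot|\vartheta)$, indexed by all $l\ge0$ and all $\vartheta$, are linearly independent.
- **(F3)** For every multi-index $\alpha$, every point has a neighborhood $U$ with $\int \sup_U|\partial_\vartheta^\alpha f|^2/\inf_U f\,dy<\infty$.

Gaussian prompts satisfy these conditions. So do the Gaussian family with known variance, the logistic location family, and the Poisson family with mean $e^\mu$.

**Experts.** The parameter $\theta$ ranges over a compact set $\Theta$. The function $h$ is jointly real-analytic for $x\in\mathbb R^d$ and $\eta$ in a neighborhood of its range. Each $\eta$ has an *index space* $V_\eta$, the row space of a $q\times d$ matrix that is continuous in $\eta$. We require two properties.

- **(E1)** Every derivative $\partial_\eta^\alpha h(\cdot,\eta)$ is a polynomial on each translate of $V_\eta^\perp$.
- **(E2)** If $h(\cdot,\eta)=h(\cdot,\eta')$, then $V_\eta=V_{\eta'}$.

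Affine and polynomial experts qualify with $q=0$. The experts $\phi(a^\top x)$ and $\phi(a^\top x+b)$ qualify with $V_\eta=\mathrm{span}(a)$, for any nonconstant analytic $\phi$, such as tanh, sigmoid or GELU. An analytic network qualifies with the row space of its first layer, if its output depends on every direction in that space. We do not need the strong identifiability condition of [1].

**Loss function.** The distribution of the selected expert's output at input $x$ is $G_x=\sum_{j=0}^k\pi_j(x)\delta_{\vartheta(x,\theta_j)}$. We use the loss

$$
\mathcal W(G,G')=\mathbb E_X\,W_1(G_X,G'_X), \tag{2}
$$

where $W_1$ is the Wasserstein distance with cost $\min\{1,\|\vartheta-\vartheta'\|\}$. If $f_0$ belongs to the prompt family, then $\theta_0$ is its parameter. Otherwise, the atom $j=0$ is an extra point at distance one from all others.

**Related work.** Input-free contamination is studied in [3, 4, 12, 13]. Softmax contamination with one prompt is studied in [1] and, for classification, in [5]. For over-specified softmax Gaussian MoE, pointwise rates are tied to systems of polynomial equations and worsen with the number of redundant experts [8, 9]. Nguyen et al. [10] allow experts to approach each other, and obtain bounds that degrade as a $k$-dependent power of their separation. Our bounds contain no such factor.

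Several ingredients have precedents.

- Deb et al. [11] showed that a nonconstant logistic weight can make a two-component contamination model identifiable.
- Makkuva et al. [19] take the router orthogonal to the experts, which is related to our use of index spaces.
- The exponents two and four in Lemma 5 appear for a single input-free contamination in [12, 13].
- Testing analytic inequalities along arcs is classical [15], and finite generation of ideals is a standard tool of singular learning theory [17].

The main new ingredient is the decoupling inequality in Lemma 4.

**Challenges.** Three difficulties arise.

*1. Simultaneous degenerations.* Weights and distances between experts may tend to zero at unrelated speeds.

*2. The normalizer.* All prompts are coupled through $Z$, and numerator and denominator can share a factor.

*3. Unmatched slopes.* Two models can have nearly equal densities and very different slopes. For instance, a light prompt in one model can imitate the interaction of two prompts in the other.

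### 2.2 Fundamental Properties of the Model

Let $V_G$ be the sum of the index spaces of the experts of $G$. This includes $V_{\eta_0}$ when $f_0$ belongs to the prompt family. For a multiset $I$ of indices, put $\beta_I=\sum_{i\in I}\beta_i$.

**Definition 1 (Generic router).** The router of $G$ is *$\delta$-generic* if
$$\operatorname{dist}(\beta_I-\beta_J,\,V_G)\ge\delta$$
for all distinct multisets $I,J$ of four elements of $\{0,\dots,k\}$.

Thus the slopes form a Sidon set of order four [14] modulo $V_G$. If $V_G\ne\mathbb R^d$, the slopes that fail the condition for every $\delta>0$ form a finite union of proper subspaces. Almost every router is therefore generic when $d>(k+1)q$. For affine experts, this covers every $d\ge1$ and every $k$.

Fix $R\ge1$ and $\delta>0$. Our parameter space is
$$
\Xi=\{G:\ 0\le\lambda_j\le R,\ \|\beta_j\|\le R,\ \theta_j\in\Theta,\ \text{the router is }\delta\text{-generic}\}.
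$$
It is compact, because if $G_m\to G$, then every vector of $V_G$ is a limit of vectors of $V_{G_m}$.

The next definition extends the distinguishability condition of [1] to several prompts.

**Definition 2 (Distinguishability).** The model $f_0$ is *distinguishable* if the following holds for every finite $\Theta'\subset\Theta$ and every $L$. With positive probability, $f_0(\cdot|X)$ lies outside the span of $\{\partial_\mu^lf(\cdot|\vartheta(X,\theta)):l\le L,\ \theta\in\Theta'\}$.

A Laplace model is distinguishable from Gaussian prompts because of its kink. By (F2), so is a Gaussian model whose mean is an analytic function outside the expert class.

For identifiable experts, the loss (2) is equivalent to a loss on the parameters themselves.

**Proposition 1 (Parameter loss).** Suppose that $\|h(\cdot,\eta)-h(\cdot,\eta')\|_{L^2(P_X)}\gtrsim\|\eta-\eta'\|$. Then, on $\Xi$,
$$
\mathcal W(G,G')\asymp\sup_{x\in\mathcal X}W_1\Big(\sum_j\pi_j(x)\delta_{\theta_j},\ \sum_j\pi'_j(x)\delta_{\theta'_j}\Big).
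$$

Let $\widehat G_n$ be the MLE over $\Xi$. To avoid logarithms, we also use a moment estimator. Given an orthonormal basis $(e_l)$ of $\mathcal H$, set
$$
\widetilde G_n\in\arg\min_{G\in\Xi}\ \sum_{l\le m}\Big(\langle p_G,e_l\rangle_{\mathcal H}-\frac1n\sum_{i=1}^ne_l(X_i,Y_i)\Big)^2 .
$$

**Proposition 2 (Model convergence).** For a sufficiently large fixed $m$,
$$
\sup_{G\in\Xi}\mathbb E_G\|p_{\widetilde G_n}-p_G\|_{\mathcal H}^2\lesssim\frac1n,
\qquad
\sup_{G\in\Xi}\mathbb E_G\|p_{\widehat G_n}-p_G\|_{\mathcal H}^2\lesssim\frac{\log n}n .
$$

## 3 Convergence Analysis of Parameter Estimation

The lower bounds need a nontrivial parameter space. For them only, we assume:

- **(L)** We have $d>3q$ and $\delta\le5^{-k}R$. The set $\Theta$ has an interior point $\theta_0$ with $\nabla_\eta h(\cdot,\eta_0)\not\equiv0$. In the non-distinguishable setting, this point is the pre-trained parameter.

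### 3.1 Distinguishable Setting

**Theorem 1.** Suppose that $f_0$ is distinguishable. Then $\mathcal W(G,G')\lesssim\|p_G-p_{G'}\|_{\mathcal H}$ for all $G,G'\in\Xi$. Consequently,
$$\sup_{G\in\Xi}\mathbb E_G\,\mathcal W(\widetilde G_n,G)\lesssim n^{-1/2}.$$
The MLE satisfies the same bound with $n/\log n$ in place of $n$.

Collisions among the prompts therefore do not affect the rate, which is optimal.

**Theorem 2.** If $f_0$ is distinguishable and (L) holds, then
$$\inf_{\overline G_n}\sup_{G\in\Xi}\mathbb E_G\,\mathcal W(\overline G_n,G)\gtrsim n^{-1/2}.$$

### 3.2 Non-distinguishable Setting

Now let $f_0(y|x)=f(y|\vartheta(x,\theta_0))$ with $\theta_0\in\Theta$. We call the experts *bias-free* if $h(0,\eta)$ does not depend on $\eta$. This holds for $\phi(\eta^\top x)$, the form of the strongly identifiable examples in [1]. The experts have an *output bias* if $h(x,\eta+tv)=h(x,\eta)+t$ for some vector $v$, as is the case for $a^\top x+b$. Define
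$$
r=\begin{cases}2&\text{for one-parameter prompts and for bias-free Gaussian prompts},\\ 4&\text{for other Gaussian prompts}.\end{cases}
$$
Let $\lambda_{\min}(G)$ be the smallest nonzero number among $\lambda_0,\dots,\lambda_k$.

**Theorem 3 (Main result).** For all $G,G'\in\Xi$,
$$
\mathcal W(G,G')\lesssim\min\Big\{\|p_G-p_{G'}\|_{\mathcal H}^{\,r/(2r-1)},\ \frac{\|p_G-p_{G'}\|_{\mathcal H}}{\lambda_{\min}(G)}\Big\}. \tag{3}
$$
Consequently, uniformly over $G\in\Xi$,
$$
\mathbb E_G\,\mathcal W(\widetilde G_n,G)\lesssim\min\Big\{n^{-r/(4r-2)},\ \frac{n^{-1/2}}{\lambda_{\min}(G)}\Big\}.
$$
The MLE satisfies the same bound with $n/\log n$ in place of $n$. All these statements remain true if $\theta_0\in\Theta$ is unknown and included in $G$.

**Theorem 4.** Assume (L). If $r=4$, assume also that the experts have an output bias. Then
$$\inf_{\overline G_n}\sup_{G\in\Xi}\mathbb E_G\,\mathcal W(\overline G_n,G)\gtrsim n^{-r/(4r-2)}.$$

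We make four remarks.

*(i) The source of the exponent.* Informally, a light prompt with weight $\lambda$ and mean shift $\Delta$ perturbs the density by
$$
\lambda\Delta\,e^{\beta^\top x}\partial_\mu f+\tfrac12\lambda\Delta^2e^{\beta^\top x}\partial^2_\mu f-\lambda^2\Delta\,e^{2\beta^\top x}\partial_\mu f+\cdots .
$$
The first term reveals only the product $\lambda\Delta$. Either of the other two separates its factors, and both fall to the noise level at $\lambda=\Delta=n^{-1/6}$. The loss is then $n^{-1/3}$. Theorem 3 says that no configuration of $k$ prompts is harder than a single prompt.

*(ii) The ordinary softmax MoE.* The frozen model is a submodel of the model with unknown $\theta_0$, so both theorems apply to the latter. In particular, consider the classical Gaussian MoE with affine experts and unknown variances. Its minimax rate over generic routers is $n^{-2/7}$, in every dimension and for every number of experts from two upward.

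*(iii) Overlap and over-specification.* Suppose the nonzero true weights are bounded below and Proposition 1 applies. Then every active expert has a fitted expert within expected distance $O(n^{-1/2})$. This holds even if true experts coincide and even if $k$ is too large. On $\Xi$, it removes the inverse distance to the pre-trained model that appears in the prompt rates of [1].

*(iv) Unknown $\delta$.* The space $\Xi$ grows as $\delta$ decreases. Let $\delta_n\to0$ so slowly that the constants in the risk bounds are eventually at most $\log n$. The resulting estimator needs no knowledge of $\delta$ and loses only that factor.

### 3.3 Practical Implications

The next result shows what happens without Definition 1. Part (a) adapts the moment-matching construction of [6, 7].

**Proposition 3.** Assume (L), and drop the router condition from $\Xi$.

(a) If all slopes are zero, the minimax risk is $\gtrsim n^{-1/(4k-2)}$ in the distinguishable setting and $\gtrsim n^{-1/(4k)}$ in the non-distinguishable setting.

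(b) If $k=2$ and $\beta_2=2\beta_1\ne0$, the minimax risk in the non-distinguishable setting is $\gtrsim n^{-1/4}$, even when the slopes are known.

*1. The advantage of softmax gating grows with the number of prompts.* In the non-distinguishable setting, accuracy $\epsilon$ requires at least of order $\epsilon^{-4k}$ samples under input-free gating. A generic softmax router needs of order $\epsilon^{-3}$ or $\epsilon^{-7/2}$. Both sides of this comparison allow vanishing weights.

*2. A constraint on the router can replace separation of the experts.* Definition 1 holds, for example, if the slope matrix projected onto $V_G^\perp$ has $k$ singular values of at least $\delta$. By part (b), merely keeping the slopes apart is not enough.

## 4 Conclusion

We determined exact minimax rates for the softmax-contaminated MoE with any number of prompts, for Gaussian and regular one-parameter families. Under a generic router, the worst case is a single light prompt near a dominant expert.

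Our constants come from compactness arguments and are not explicit in $k$, $d$ or $\delta$. We make no claim about the cost of computing the estimators. Non-analytic experts such as ReLU are not covered, nor are responses with finitely many values. We also do not know whether sums of two slopes could replace sums of four in Definition 1.

## Appendix A: Proof of Main Results

Primed quantities refer to $G'$. We write $o_j(x)=\lambda_je^{\beta_j^\top x}$, and $f_j$ for the conditional density of expert $j$. Note that $1\le Z\lesssim1$ on $\mathcal X$.

### A.1 Proof of Theorem 1

We begin with three lemmas, which are also used for Theorem 3. The *order* of an analytic function of one variable is the index of its first nonzero Taylor coefficient at zero, or $\infty$ if there is none.

**Lemma 1 (Arc test).** Let $F,H$ be real-analytic maps from a neighborhood of $\xi_0\in\mathbb R^p$ into Hilbert spaces. Suppose that along every analytic arc starting at $\xi_0$, the order of $H$ is at least that of $F$. Then $\|H\|\lesssim\|F\|$ near $\xi_0$.

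*Proof.* We use the curve selection lemma [16]: a point in the closure of a semianalytic set is the starting point of an analytic arc that lies in the set for small positive times.

If the conclusion fails, then $(\xi_0,0)$ is in the closure of the semianalytic set
$$\{(\xi,\rho):\ \rho>0,\ \|F(\xi)\|^2<\rho\|H(\xi)\|^2\}.$$
Along the resulting arc, $H\not\equiv0$ and $\|F\|=o(\|H\|)$. This contradicts the hypothesis. ∎

The hypothesis holds in particular if, along each arc, a Taylor coefficient of $H$ vanishes whenever the corresponding coefficient of $F$ does. If it holds at every point of a compact set, the inequality holds on the whole set.

**Lemma 2 (Moments).** Let $\vartheta_0,\vartheta_1,\vartheta_2$ range over a compact set. For one-parameter prompts, let $\Psi\in\{1,\mu,\mu^2\}$. For Gaussian prompts, let $\Psi(\vartheta)=\int y^jf(y|\vartheta)\,dy$ with $0\le j\le4$. Then, for all real $a_l$,
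$$\Big|\sum_la_l\Psi(\vartheta_l)\Big|\lesssim\Big\|\sum_la_lf(\cdot|\vartheta_l)\Big\|_y .$$
In particular, $\|f(\cdot|\vartheta)-f(\cdot|\vartheta')\|_y\asymp\|\vartheta-\vartheta'\|$ on compact sets.

*Proof.* By homogeneity, assume $|a_l|\le1$. Along an arc, a Taylor coefficient of the right-hand sum is a finite combination of derivatives of $f$. The corresponding coefficient of the left-hand sum is the same combination of derivatives of $\Psi$.

If the first combination vanishes, so does the second. This follows from (F2) for one-parameter prompts, and by integrating against $y^j$ for Gaussian prompts. Lemma 1 gives the inequality. The last claim follows from the first two moments and (F1). ∎

We call $\vartheta(\cdot,\theta)$ the *output function* of $\theta$.

**Lemma 3 (Separation of frequencies).** Fix finitely many triples $(\bar a_l,\bar b_l,\bar\theta_l)\in[0,\infty)\times\mathbb R^d\times\Theta$, with signs $\sigma_l=\pm1$. Call an output function *common* if it occurs among the $\vartheta(\cdot,\bar\theta_l)$ with both signs. Let $V$ be the sum of the index spaces of the common output functions, and let $P$ be the orthogonal projection onto $V^\perp$. Define
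$$
Q_t=\sum_{l:\,P\bar b_l=t}\sigma_la_le^{b_l^\top x}f(y|\vartheta(x,\theta_l)),\qquad Q=\sum_tQ_t .
$$
Then $\sum_t\|Q_t\|_{\mathcal H}\lesssim\|Q\|_{\mathcal H}$ whenever the $(a_l,b_l,\theta_l)$ are close enough to the fixed triples and all $a_l\ge0$.

*Proof.* The space $V$ is well defined by (E2). For an output function $g$, let $Q^g$ and $Q_t^g$ be the parts of $Q$ and $Q_t$ with $\vartheta(\cdot,\bar\theta_l)=g$. These are analytic $\mathcal H$-valued functions of the parameters, by (F1) and the boundedness of $\mathcal X$.

Along an arc starting at the fixed triples, each Taylor coefficient of $Q_t^g$ is a finite sum
$$\sum_{j}e^{t^\top x}A_{g,t,j}(x)\,\partial_\mu^jf(y|g(x))$$
with $A_{g,t,j}$ analytic on $\mathbb R^d$. For Gaussian prompts, this uses $\partial_\nu f=\frac12\partial_\mu^2f$. If $g$ is common, then (E1) and $\bar b_l-t\in V$ show that $A_{g,t,j}$ is a polynomial on each translate of $V^\perp$.

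Suppose the corresponding coefficient of $Q$ vanishes. Distinct output functions are analytic, so they differ almost everywhere. By (F2), for each $g$ and $j$ we have $\sum_te^{t^\top x}A_{g,t,j}(x)=0$ for $P_X$-almost every $x$. By analyticity, this holds for all $x$.

On a translate of $V^\perp$, exponentials with distinct frequencies $t\in V^\perp$ are linearly independent over the polynomials. So $A_{g,t,j}=0$ when $g$ is common. Lemma 1 now gives $\|Q^g\|_{\mathcal H}\lesssim\|Q\|_{\mathcal H}$ for all $g$, and $\|Q^g_t\|_{\mathcal H}\lesssim\|Q\|_{\mathcal H}$ for common $g$.

If $g$ is not common, all terms of $Q^g$ have the same sign. Then $|Q_t^g|\le|Q^g|$ pointwise, which completes the proof. ∎

*Proof of Theorem 1.* By compactness, it suffices to prove the inequality near a fixed pair $(\bar G,\bar G')\in\Xi^2$. Let $\epsilon=\|p_G-p_{G'}\|_{\mathcal H}$ and $N=\sum_{j\ge1}o_jf_j$. Then
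$$ZZ'(p_G-p_{G'})=(Z'-Z)(f_0+N)+Z(N-N'). \tag{4}$$

Along an arc, a Taylor coefficient of (4) equals $A(x)f_0$ plus a combination, with coefficients depending on $x$, of derivatives of finitely many prompt densities. Here $A$ is the corresponding coefficient of $Z'-Z$. If the coefficient of (4) vanishes, Definition 2 forces $A=0$ on a set of positive probability, and hence everywhere. Lemma 1 gives $\|Z-Z'\|_{L^2(P_X)}\lesssim\epsilon$. By (4), $\|N-N'\|_{\mathcal H}\lesssim\epsilon$.

Apply Lemma 3 to $Q=N-N'$. Since $V\subset V_{\bar G}\cap V_{\bar G'}$, the projected slopes are distinct within each model. So each $Q_t$ has the form $o_if_i-o'_jf'_j$, where a missing term is given weight zero. By Lemma 2,
$$
|o_i-o'_j|+\min\{o_i,o'_j\}\,\|\vartheta(x,\theta_i)-\vartheta(x,\theta'_j)\|\lesssim\|Q_t(x,\cdot)\|_y .
$$
Coupling these pairs, and the two frozen atoms, gives $W_1(G_x,G'_x)\lesssim\sum_t\|Q_t(x,\cdot)\|_y$. Integrating gives $\mathcal W(G,G')\lesssim\epsilon$. The risk bounds follow from Proposition 2. ∎

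### A.2 Proof of Theorem 2

All our lower bounds use the two-point method [20, Theorem 2.2]. Since $\mathcal W$ is a pseudometric, it takes the following form. If the one-sample divergence satisfies $\chi^2(p_G\|p_{G'})\lesssim1/n$, then every estimator has risk $\gtrsim\mathcal W(G,G')$ at $G$ or at $G'$.

Suppose $G$ and $G'$ together use at most three expert parameters. By (L), there is a unit vector $u$ orthogonal to their index spaces. The slopes
$$\beta_j=\delta5^ju,\qquad j=1,\dots,k, \tag{5}$$
have norm at most $R$. They are $\delta$-generic for both models, by uniqueness of base-five expansions.

Use these slopes, with all $\theta_j=\theta_0$ and with $\lambda_j=0$ for $j\ge2$. Compare $\lambda_1=1$ with $\lambda'_1=1-1/(2\sqrt n)$. The density ratio is $1+O(n^{-1/2})$, so $\chi^2\lesssim1/n$. The mass of the frozen atom changes by order $n^{-1/2}$, so $\mathcal W\gtrsim n^{-1/2}$. ∎

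### A.3 Proof of Theorem 3

We use formal series $\sum_ta_tT^t$ indexed by $t\in\mathbb R^d$, with $T^sT^t=T^{s+t}$ and norm $\sum_t\|a_t\|$. The coefficients are real or lie in a Banach space. This norm is submultiplicative, so $\|(1+\mathsf C)^{-1}\|\le2$ when $\|\mathsf C\|\le1/2$.

Call a set $S\subset\mathbb R^d$ *free* if distinct multisets of at most four of its elements, including the empty one, have distinct sums.

Let $S,S'$ be free sets with at most $k$ elements each. Attach a weight $c_s>0$ and a vector $m_s$ to each $s\in S$, and put
$$\mathsf C=\sum_{s\in S}c_sT^s,\qquad\mathsf N=\sum_{s\in S}m_sT^s.$$
Define $\mathsf C'$ and $\mathsf N'$ from $S'$ in the same way. Elements of $S\cap S'$ are *shared*, and the other elements of $S\cup S'$ are *private*.

Let $c_*$ be the largest of all the weights, and $M$ the largest norm of all the attached vectors. Maxima over empty sets are zero. Put $D=M\|\mathsf C-\mathsf C'\|$.

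**Lemma 4 (Decoupling).** There is $\gamma=\gamma(k)>0$ with the following property. Suppose $c_*\le\gamma$. For any vector $g$, let
$$e=\Big\|g+\frac{\mathsf N}{1+\mathsf C}-\frac{\mathsf N'}{1+\mathsf C'}\Big\|.$$
Then, with constants depending only on $k$:

(a) $\|g\|\lesssim e$, and $\|m_s-m'_s\|+M|c_s-c'_s|\lesssim e$ for every shared $s$;

(b) the vector attached to any private element has norm $\lesssim e+D$;

(c) $c_*D\lesssim e$, and if there are no shared elements, then $D\lesssim e$.

*Proof.* Assume $\gamma\le1/(100k)$. The constants below do not depend on $\gamma$.

**Step 1: Truncation.** Let $A(t)$ be the coefficients of $\mathsf P=\mathsf N(1-\mathsf C+\mathsf C^2)$. Then $A(t)=0$ unless $t$ is a sum of one, two or three elements of $S$. By freeness, such a representation is unique. For distinct $a,b,z\in S$,

$$
\begin{gathered}
A(a)=m_a,\qquad A(2a)=-c_am_a,\qquad A(a+b)=-c_bm_a-c_am_b,\\
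A(2a+b)=2c_ac_bm_a+c_a^2m_b,\\
A(a+b+z)=2(c_bc_zm_a+c_ac_zm_b+c_ac_bm_z).
\end{gathered}
$$

Define $\mathsf P'$ and $A'$ likewise, and put $\bar e=\|g+\mathsf P-\mathsf P'\|$. Since $A(0)=A'(0)=0$,
$$\|g\|\le\bar e,\qquad\|A(t)-A'(t)\|\le\bar e\quad\text{for all }t. \tag{6}$$

With $\mathsf R=\mathsf N/(1+\mathsf C)$, we have $\mathsf P=(1+\mathsf C^3)\mathsf R$. Therefore
$$
g+\mathsf P-\mathsf P'=(g+\mathsf R-\mathsf R')+\mathsf C^3(\mathsf R-\mathsf R')+(\mathsf C^3-\mathsf C'^3)\mathsf R'.
$$
The three terms have norms $e$, at most $(e+\bar e)/8$, and $O(c_*^2D)$. Hence
$$\bar e\lesssim e+c_*^2D.$$

It now suffices to prove (a)–(c) with $\bar e$ in place of $e$. Indeed, (c) then gives $\bar e\lesssim e+\gamma\bar e$, and so $\bar e\lesssim e$ for small $\gamma$.

**Step 2: Private elements.** Let $\zeta$ be the largest weight of a private element, and $M_\circ$ the largest norm of a vector attached to one.

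Suppose $t$ is a sum of at most three elements of $S$, one of which is private. Then any representation of $t$ by at most three elements of $S'$ also uses a private element. Otherwise it would be a second representation in $S$. The formulas of Step 1 thus give

$$
\|A'(t)\|\le\begin{cases}M\zeta+\gamma M_\circ&\text{if the representation in }S'\text{ has length two},\\ 6\gamma(M\zeta+\gamma M_\circ)&\text{if it has length three}.\end{cases} \tag{7}
$$

A private element of $S$ has no representation of length one in $S'$. Applying (6) and (7) to it, and arguing symmetrically for $S'$, we get $M_\circ\le\bar e+M\zeta+\gamma M_\circ$. Thus
$$M_\circ\le2(\bar e+M\zeta). \tag{8}$$
Since $M\zeta\le D$, this proves (b).

If $M=M_\circ$, then (8) gives $M\le3\bar e$, and all claims follow. This includes the case with no shared elements. From now on, assume that $M$ is attained at a shared element $z$. By (6), both $\|m_z\|$ and $\|m'_z\|$ are at least $M-\bar e$.

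**Step 3: Shared elements.** For shared $s$, (6) at $t=s$ gives $\|m_s-m'_s\|\le\bar e$. At $t=2z$, it then gives $M|c_z-c'_z|\le2\bar e$. For shared $s\ne z$, it gives at $t=s+z$ that
$$(c_s-c'_s)m_z+(c_z-c'_z)m_s=O(\bar e).$$
The second term is $O(\bar e)$, so $M|c_s-c'_s|\lesssim\bar e$. This proves (a), and shows that $D\lesssim\bar e+M\zeta$.

It remains to prove $c_*M\zeta\lesssim\bar e$. We may assume $M\zeta>10\bar e$. Then $M_\circ\le3M\zeta$, and both $\|m_z\|$ and $\|m'_z\|$ are at least $0.99M$. By symmetry, assume $\zeta=c_a$ for a private $a\in S$.

**Step 4: The point $z+a$ is a private element of $S'$.** By (6),
$$\|A'(z+a)\|\ge\zeta\|m_z\|-\gamma M_\circ-\bar e\ge0.8M\zeta.$$
So $z+a$ has a representation in $S'$, and this representation uses a private element $a'$. By (7), its length is not three.

Suppose its length is two, say $z+a=b+a'$. If $b$ were private, we would have $\|A'(b+a')\|\le2\gamma M_\circ<0.8M\zeta$. So $b$ is shared, and $b\ne z$ because $a\ne a'$.

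From $0.8M\zeta\le c'_{a'}M+\gamma M_\circ$ we get $c'_{a'}\ge0.7\zeta$. Therefore
$$\|A'(z+a')\|\ge0.7\zeta\|m'_z\|-\gamma M_\circ>\bar e.$$
By (6), $z+a'$ is a sum of at most three elements of $S$. Adding $b$ gives a representation of $2z+a$ that contains $b$ and has length at most four. This contradicts the freeness of $S$.

Hence the length is one, and $z+a=a'$.

**Step 5: Third-order coefficients.** Let $b\ne z$ be any shared element, if one exists. Adding $z$ to the points $a$, $z+2a$ and $b+a$ gives $a'$, $2a'$ and $b+a'$. None of these three representations contains $z$. By the freeness of $S'$,
$$A'(a)=A'(z+2a)=A'(b+a)=0.$$
Apply (6) successively at $a$, $z+2a$, $b+a$ and $z+a$. This gives
$$
m_a=O(\bar e),\qquad \zeta^2M\lesssim\bar e,\qquad \zeta m_b=O(\bar e),\qquad m'_{a'}=-\zeta m_z+O(\bar e). \tag{9}
$$

At $t=2z+a=z+a'$, (9) and Step 3 give
$$A(t)=2c_z\zeta m_z+O(\bar e),\qquad A'(t)=(c_z\zeta-c'_{a'})m_z+O(\bar e).$$
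So $(c_z\zeta+c'_{a'})M\lesssim\bar e$. The weights are positive, so both $c_zM\zeta$ and $c'_{a'}M$ are $O(\bar e)$.

At $t=b+z+a=b+a'$, we then have
$$A(t)=2c_b\zeta m_z+O(\bar e),\qquad A'(t)=c_b\zeta m_z+O(\bar e).$$
So $c_bM\zeta\lesssim\bar e$.

We have shown that $c_sM\zeta\lesssim\bar e$ for every shared $s$. By Step 3, the same holds for $c'_s$. By (9), it holds for every private weight. Hence $c_*M\zeta\lesssim\bar e$, which proves (c). ∎

Lemma 4 reduces the problem to comparisons between single prompts, which we treat next.

Let $c(x)=we^{b^\top x}$ and $c'(x)=w'e^{b'^\top x}$, where $w,w'>0$ and all four parameters are bounded. Let $\varphi_0,\varphi_1,\varphi_2$ be conditional densities from the prompt family. At each $x$, define
$$
\kappa=\frac{\min\{c,c'\}\,|c-c'|}{\max\{c,c'\}},\qquad
\Delta=\begin{cases}\|\varphi_1-\varphi_0\|_y&\text{if }c\le c',\\ \|\varphi_2-\varphi_0\|_y&\text{otherwise},\end{cases}
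$$
and $\rho(x)=\|c(\varphi_1-\varphi_0)-c'(\varphi_2-\varphi_0)\|_y$.

**Lemma 5 (One prompt).**

(a) If $\psi$ is 1-Lipschitz on $L^2(dy)$ and $\psi(\varphi_0)=0$, then $|c\psi(\varphi_1)-c'\psi(\varphi_2)|\le\rho+2\kappa\Delta$.

(b) $\mathbb E_X[\kappa\Delta^r]\lesssim\|\rho\|_{L^2(P_X)}$.

*Proof.* In pointwise arguments we may assume $c\le c'$, by symmetry. Put $t=c/c'$ and $\bar\varphi=(1-t)\varphi_0+t\varphi_1$. Then
$$\rho=c'\|\bar\varphi-\varphi_2\|_y,\qquad\kappa=c't(1-t).$$
Part (a) follows from
$$|c\psi(\varphi_1)-c'\psi(\bar\varphi)|\le c\|\varphi_1-\bar\varphi\|_y+(c'-c)\|\bar\varphi-\varphi_0\|_y=2\kappa\Delta .$$

For (b), let $\mu_l$ be the expert output of $\varphi_l$, and put $u_l=\mu_l-\mu_0$.

*One-parameter prompts.* Lemma 2, applied to the polynomial $(\mu-\mu_2)^2$, gives
$$\rho\gtrsim c'\big[(1-t)(\mu_0-\mu_2)^2+t(\mu_1-\mu_2)^2\big]\ge\kappa u_1^2\asymp\kappa\Delta^2.$$

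*Gaussian prompts.* Put $\omega_l=\nu_l-\nu_0$, $\alpha=1-2t$ and $\xi=3\omega_1+\alpha u_1^2$. Expanding $\log(1-t+te^{u_1s+\omega_1s^2/2})$ in $s$ shows that the third and fourth cumulants of $\bar\varphi$ are
$$
t(1-t)\,u_1\xi
\qquad\text{and}\qquad
t(1-t)\Big[\frac{\xi^2}3+\frac43\alpha u_1^2\xi-\Big(\frac12+\frac{\alpha^2}6\Big)u_1^4\Big].
$$
Those of $\varphi_2$ vanish. By Lemma 2, both expressions are $O(\rho/c')$. Hence
$$\kappa|u_1\xi|\lesssim\rho,\qquad\kappa\Big|\frac{\xi^2}3-\Big(\frac12+\frac{\alpha^2}6\Big)u_1^4\Big|\lesssim\rho .$$
The first bound gives $\kappa\min\{\xi^2,u_1^4\}\le\kappa|\xi|u_1^2\lesssim\rho$. The second then gives $\kappa(\xi^2+u_1^4)\lesssim\rho$. Therefore
$$\kappa(\omega_1^2+u_1^4)\lesssim\rho. \tag{10}$$
Since $\Delta\asymp|u_1|+|\omega_1|\lesssim1$, this proves (b) with $r=4$.

*Bias-free Gaussian prompts.* Lemma 2, applied to the first two moments about $\mu_0$, gives
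$$cu_1-c'u_2=O(\rho),\qquad c(u_1^2+\omega_1)-c'(u_2^2+\omega_2)=O(\rho).$$
Subtract $u_1+u_2$ times the first expression from the second. Throughout $\mathcal X$, we obtain
$$F:=(c'-c)u_1u_2+(c\omega_1-c'\omega_2)=O(\rho).$$

An analytic function that vanishes $P_X$-almost everywhere vanishes identically. Lemma 1 and compactness therefore give
$$|F(0)|+\|\nabla F(0)\|\lesssim\|F\|_{L^2(P_X)}\lesssim\|\rho\|_{L^2(P_X)}.$$
The experts are bias-free, so $u_1u_2$ and its gradient vanish at $0$. The left side thus equals
$$|w\omega_1-w'\omega_2|+\|w\omega_1b-w'\omega_2b'\|.$$
Up to a constant, this bounds $|w\omega_1|\,\|b-b'\|$, and hence also $\sup_{\mathcal X}|c\omega_1-c'\omega_2|$. It follows that
$$\|(c'-c)u_1u_2\|_{L^2(P_X)}\lesssim\|\rho\|_{L^2(P_X)}.$$

Where $c\le c'$, we have $\kappa u_1^2=(c'-c)u_1u_2+O(\rho)$. The symmetric identity holds elsewhere. Together with the variance bound in (10), this proves (b) with $r=2$. ∎

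*Proof of Theorem 3.* We allow $\theta_0\ne\theta'_0$, which covers the frozen case as well. By compactness, it suffices to prove (3) near a fixed pair $(\bar G,\bar G')$. Let $\epsilon=\|p_G-p_{G'}\|_{\mathcal H}$, and note that $\epsilon\lesssim1$.

**Step 1: Density decomposition.** Apply Lemma 3 to
$$Q=ZZ'(p_G-p_{G'})=\sum_{i,j=0}^ko_io'_j(f_i-f'_j).$$
Put $s_i=P\bar\beta_i$ and $s'_j=P\bar\beta'_j$. Since $V\subset V_{\bar G}\cap V_{\bar G'}$, each of these two families has distinct four-term sums. The lemma shows that
$$
\varepsilon(x):=\sum_t\Big\|\sum_{s_i+s'_j=t}o_io'_j(f_i-f'_j)\Big\|_y
\qquad\text{satisfies}\qquad\|\varepsilon\|_{L^2(P_X)}\lesssim\epsilon. \tag{11}
$$

**Step 2: Making one expert dominant.** Let $\Lambda=\log(1/\gamma)+2R\sup_{\mathcal X}\|x\|$. Fix $v_0$ so that the numbers $v_0^\top s_i$ differ pairwise by at least $2\Lambda$, and likewise the numbers $v_0^\top s'_j$.

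For two positive weights of $G$, the inequality
$$|\log(\lambda_i/\lambda_l)+\ell\,v_0^\top(s_i-s_l)|<\Lambda$$
holds for at most one integer $\ell$. The same is true for $G'$. There are at most $k(k+1)$ pairs in total, so some $\ell\in\{0,\dots,k(k+1)\}$ satisfies none of these inequalities. Put $v=\ell v_0$.

Let $i_0$ maximize $\lambda_ie^{v^\top s_i}$, and set $S=\{s_i-s_{i_0}:i\ne i_0,\ \lambda_i>0\}$. For $s=s_i-s_{i_0}\in S$, write $f_s=f_i$ and define
$$c_s(x)=e^{v^\top s}\,\frac{o_i(x)}{o_{i_0}(x)},\qquad m_s=c_s(f_s-f_{i_0}).$$
Define $j_0$, $S'$, $c'_s$ and $m'_s$ from $G'$ in the same way.

Both $S$ and $S'$ are free, and all weights $c_s(x),c'_s(x)$ are at most $\gamma$ on $\mathcal X$. Since $\lambda_0=1$ and $v$ is bounded, we have $o_{i_0}\asymp o'_{j_0}\asymp1$. In particular, $c_s\gtrsim\lambda_{\min}(G)$ for $s\in S$.

**Step 3: Decoupling.** Fix $x$, and put $g=f_{i_0}-f'_{j_0}$. Consider the series
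$$(1+\mathsf C)(1+\mathsf C')\Big(g+\frac{\mathsf N}{1+\mathsf C}-\frac{\mathsf N'}{1+\mathsf C'}\Big).$$
Its coefficient at $t-s_{i_0}-s'_{j_0}$ is the inner sum in (11), multiplied by
$$\frac{e^{v^\top(t-s_{i_0}-s'_{j_0})}}{o_{i_0}o'_{j_0}}\asymp1.$$
So Lemma 4 applies with $e\lesssim\varepsilon(x)$.

Since $M\lesssim c_*$, we have $D\lesssim c_*^2$. Part (c) then gives $D^3\lesssim(c_*D)^2\lesssim\varepsilon^2$. It also gives $D\lesssim\varepsilon/\lambda_{\min}(G)$, because either $c_*\gtrsim\lambda_{\min}(G)$ or $S$ is empty. Thus
$$D\lesssim\min\{\varepsilon^{2/3},\ \varepsilon/\lambda_{\min}(G)\}. \tag{12}$$

For shared $s$, let $\kappa_s,\Delta_s,\rho_s$ be the quantities of Lemma 5 for the weights $(c_s,c'_s)$ and the densities $(f_{i_0},f_s,f'_s)$. Lemma 4(a) gives
$$
\rho_s\lesssim\varepsilon,\qquad
\max\{c_s,c'_s\}\,\kappa_s\Delta_s\le|c_s-c'_s|\,(M+\|g\|_y)\lesssim\varepsilon. \tag{13}
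$$

**Step 4: Bounding the loss.** Let $\psi$ be 1-Lipschitz on $L^2(dy)$ with $\psi(f_{i_0})=0$. Put $\mathsf N_\psi=\sum_{s\in S}c_s\psi(f_s)T^s$, and define $\mathsf N'_\psi$ likewise. The rescaling of Step 3, with $\psi(f_i)-\psi(f'_j)$ in place of $f_i-f'_j$, gives

$$
\begin{aligned}
\Big|\sum_i\pi_i\psi(f_i)-\sum_j\pi'_j\psi(f'_j)\Big|
&\lesssim\big\|\mathsf N_\psi(1+\mathsf C')-(\psi(f'_{j_0})+\mathsf N'_\psi)(1+\mathsf C)\big\|\\
&\lesssim\|g\|_y+D+\|\mathsf N_\psi-\mathsf N'_\psi\|.
\end{aligned}
$$

We bound the private coefficients of $\mathsf N_\psi-\mathsf N'_\psi$ by Lemma 4(b), and the shared ones by Lemma 5(a). Kantorovich duality and Lemma 2 then give
$$W_1(G_x,G'_x)\lesssim\varepsilon+D+\sum_{s\in S\cap S'}\kappa_s\Delta_s. \tag{14}$$

By (13), $\kappa_s\Delta_s\lesssim\varepsilon/\lambda_{\min}(G)$. With (11), (12) and (14), this proves the second bound in (3).

For the first bound, note that $S$, $S'$, $i_0$ and $j_0$ do not depend on $x$. Lemma 5(b) and (13) therefore give $\mathbb E[\kappa_s\Delta_s^r]\lesssim\epsilon$. Since $\kappa_s\le\max\{c_s,c'_s\}$, (13) also gives $\mathbb E[\kappa_s^2\Delta_s]\lesssim\epsilon$. By Hölder's inequality,
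$$
\mathbb E[\kappa_s\Delta_s]\le\big(\mathbb E[\kappa_s\Delta_s^r]\big)^{\frac1{2r-1}}\big(\mathbb E[\kappa_s^2\Delta_s]\big)^{\frac{r-1}{2r-1}}\lesssim\epsilon^{\frac r{2r-1}}.
$$
Finally, $\mathbb E[\varepsilon+D]\lesssim\epsilon^{2/3}$ and $r/(2r-1)\le2/3$. Integrating (14) completes the proof of (3).

The risk bounds follow from Proposition 2 and Jensen's inequality. ∎

### A.4 Proof of Theorem 4

Use the slopes (5), and give prompts $2,\dots,k$ weight zero and parameter $\theta_0$. For small $\Delta>0$, put $\lambda=\Delta^{r-1}$. The first prompt has weight $\lambda$ in $G$ and weight $2\lambda$ in $G'$. Its parameters are chosen as follows.

- If $r=2$, choose $v$ with $v^\top\nabla_\eta h(\cdot,\eta_0)\not\equiv0$. Set $\eta_1=\eta_0+2\Delta v$ and $\eta'_1=\eta_0+\Delta v$. Variances, if present, equal $\nu_0$.
- If $r=4$, take the same $\eta_1,\eta'_1$ with $v$ the direction of the output bias. Set $\nu_1=\nu_0$ and $\nu'_1=\nu_0+\Delta^2$.

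With $o=\lambda e^{\beta_1^\top x}$,
$$
p_G-p_{G'}=\frac o{1+o}\,(f_0+f_1-2f'_1)+\frac{2o^2}{(1+o)(1+2o)}\,(f'_1-f_0).
$$
The Taylor expansion of $f_0+f_1-2f'_1$ in $\Delta$ vanishes below order $r$. For $r=4$, this follows by expanding about the midpoint of the means and using $\partial_\mu^2f=2\partial_\nu f$.

Cover the compact range of $\vartheta(x,\theta_0)$ by finitely many neighborhoods from (F3). Since $p_{G'}\gtrsim f_0$, Taylor's theorem gives
$$\chi^2(p_G\|p_{G'})\lesssim(\lambda\Delta^r+\lambda^2\Delta)^2\asymp\Delta^{4r-2}.$$

The prompt atom of $G_x$ has mass $\asymp\lambda$. On a fixed set of inputs of positive probability, it lies at distance $\gtrsim\Delta$ from both atoms of $G'_x$. So $\mathcal W(G,G')\gtrsim\lambda\Delta=\Delta^r$. Taking $\Delta=n^{-1/(4r-2)}$ proves the theorem. ∎

## Appendix B: Proof of Auxiliary Results

### B.1 Proof of Proposition 1

The bound $\lesssim$ holds because $\vartheta(x,\cdot)$ is Lipschitz, uniformly on $\mathcal X$.

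For the converse, call a family of functions *nondegenerate* if every sequence in it has a subsequence converging uniformly on $\mathcal X$ to a nonzero analytic function. Such limits vanish only on null sets. Hence $\mathbb P(|F(X)|\le\rho)\to0$ as $\rho\to0$, uniformly over $F$ in a nondegenerate family. We use two such families.

The first consists of the functions $(h(\cdot,\eta)-h(\cdot,\eta'))/\|\eta-\eta'\|$. Their limits are difference quotients or directional derivatives, and are nonzero by hypothesis.

The second consists of normalized exponential sums with at most $J=(k+1)^2$ terms and bounded frequencies. In each coordinate, such a sum solves a monic linear differential equation of order $J$ with bounded constant coefficients. It depends continuously on these coefficients and on the vector $(\partial^\alpha F(0))_{\max_i\alpha_i<J}$. Normalizing this vector to unit length makes the family nondegenerate.

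Let $\psi$ be a 1-Lipschitz function of the parameters, and put
$$H(x)=\sum_j\pi_j(x)\psi(\theta_j)-\sum_j\pi'_j(x)\psi(\theta'_j).$$
Then $ZZ'H$ is an exponential sum of the kind above. With probability at least $1/2$, both of the following hold:

- $|H(X)|\gtrsim\sup_{\mathcal X}|H|$;
- $\|\vartheta(X,\theta)-\vartheta(X,\theta')\|\gtrsim\|\theta-\theta'\|$ for all pairs of expert parameters appearing in $G$ or $G'$.

On this event, $\psi$ is an $O(1)$-Lipschitz function of the outputs, so $W_1(G_X,G'_X)\gtrsim|H(X)|$. Thus $\mathcal W(G,G')\gtrsim\sup_{\mathcal X}|H|$. Taking the supremum over $\psi$ completes the proof. ∎

### B.2 Proof of Proposition 2

The argument applies whether or not $\theta_0$ is part of $G$.

The map $F(G,G')=p_G-p_{G'}\in\mathcal H$ is analytic near $\Xi^2$. The ring of real-analytic germs at a point is Noetherian. So, at each point, the ideal generated by all the germs $\langle F,e_l\rangle$ is generated by finitely many of them. Along any arc from that point, the order of $F$ is at least the smallest order among these generators.

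Lemma 1 and compactness give a single $m$ such that
$$\|p_G-p_{G'}\|_{\mathcal H}^2\lesssim\sum_{l\le m}\langle p_G-p_{G'},e_l\rangle_{\mathcal H}^2\qquad\text{on }\Xi^2.$$
Each empirical mean in the definition of $\widetilde G_n$ is unbiased and has variance at most $\|p_G\|_\infty/n$. The minimizing property and the triangle inequality give the first bound.

For the MLE, (F3) and the Cauchy–Schwarz inequality show that $f$ and $\nabla_\vartheta f$ have integrable envelopes on compact sets. Hence $|p_G-p_{G'}|\le\|G-G'\|\,B(x,y)$ for a fixed integrable function $B$. The Hellinger bracketing entropy of the joint densities at scale $u$ is therefore $O(\log(1/u))$.

Under this entropy bound, [18, Theorem 7.4] gives, for the Hellinger distance $d_H$ between joint laws,
$$\mathbb P_G\big(d_H(p_{\widehat G_n},p_G)>u\big)\le Ce^{-nu^2/C}\qquad\text{for all }u\ge C\sqrt{\log n/n}.$$
The densities are uniformly bounded, so $\|p-p'\|_{\mathcal H}\lesssim d_H(p,p')$. Integrating the tail gives the second bound. ∎

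### B.3 Proof of Proposition 3

Place the prompts on the line $\eta_0+t\Delta v$, where $v^\top\nabla_\eta h(\cdot,\eta_0)\not\equiv0$. Variances, if present, equal $\nu_0$. We refer to $t$ as the position of a prompt.

Suppose that, at every $x$, two models induce measures on the positions with equal moments of orders $0,\dots,p-1$. As in Section A.4, Taylor's theorem and (F3) give $\chi^2\lesssim\Delta^{2p}$. Suppose also that one model puts mass $\asymp1$ on a position that the other does not use. Then $\mathcal W\gtrsim\Delta$, so the minimax risk is $\gtrsim n^{-1/(2p)}$.

(a) In both models, give mass $1/2$ to the frozen expert. In the first, put additional mass $2^{-p}\binom pt$ at each even $t\in\{0,\dots,p\}$. In the second, do the same at each odd $t$. The moments of order below $p$ agree, because the $p$-th finite difference annihilates polynomials of lower degree.

In the distinguishable setting, take $p=2k-1$, so that each model has $k$ prompts. In the non-distinguishable setting, take $p=2k$ and assign the mass at $t=0$ to the frozen expert. Each model again has $k$ prompts. All weights $\lambda_j$ are at most one.

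(b) For $a\in\{1/4,1/2\}$, take $\lambda_1=a+1/2$ and $\lambda_2=a/2$, with positions $t_1=1/(2a+1)$ and $t_2=1$. With $z=e^{\beta_1^\top x}$, the normalizer factors as $Z=(1+az)(1+z/2)$. The mean position is
$$\frac{z/2+az^2/2}{(1+az)(1+z/2)}=\frac z{2+z},$$
which does not depend on $a$. The position $t_1$ is $2/3$ in one model and $1/2$ in the other. The argument above applies with $p=2$. ∎
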